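\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{\bf A Block Removal Approach to Lower Bounds for Sparse Probabilistic Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Constructing a sparse Probabilistic Boolean Network amounts to writing a stochastic matrix as a convex combination of few Boolean Network matrices. Fok, Wong and Ching proved that $4d/3$ terms are needed if two columns have $d$ positive entries each and no value in common. We prove lower bounds without this hypothesis and control their distance from the optimum. For $m$ columns, an explicit bound containing theirs is always within a factor $(m+1)/2$ of the optimum. Our main theorem lowers the factor to $(1/T+\varepsilon)m$, for any fixed integer $T\ge2$, when $m$ is large, each column has at most $d$ positive entries and $m=\Omega(d^{T/2-1})$. The bound and a decomposition within this factor of it are computed in polynomial time. For all $n$-node networks with $n$ large this gives $(1/4+\varepsilon)2^n$, where the best previous factor was $0.6\cdot2^n$. For every $T$, the constant $1/T$ is optimal among lower bounds that vary continuously as long as no comparison between short sums of entries changes.
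\end{abstract}

\section{Introduction}

\subsection{Boolean Networks and Probabilistic Boolean Networks}

A Boolean Network (BN) on $n$ nodes is a map from $\{0,1\}^n$ to itself. Its transition matrix is a $0/1$ matrix with exactly one $1$ in each column. We call any matrix with this property, square or not, a \emph{BN matrix}. A Probabilistic Boolean Network (PBN), a model of gene regulation due to Shmulevich et al.\ \cite{SDKZ}, applies at each step a BN drawn from a fixed distribution. Its $2^n\times2^n$ transition probability matrix (TPM) is therefore a convex combination of BN matrices.

\subsection{Problem Formulation}

Let $P$ be a \emph{stochastic matrix}, that is, a non-negative matrix whose columns sum to $1$. A \emph{decomposition} of $P$ of \emph{length} $K$ is an identity $P=\sum_{r=1}^Kx_rA_r$ with weights $x_r>0$ and BN matrices $A_r$. The weights necessarily sum to $1$. We write $\kappa(P)$ for the least possible length. The construction problem asks for a short decomposition, and the lower bound problem of \cite{FWC} asks for lower bounds on $\kappa(P)$.

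Throughout, $m$ is the number of columns of $P$, $d_j$ is the number of positive entries in column $j$, $d=\max_jd_j$ and $M=\sum_jd_j$. A TPM has $d\le m=2^n$. We allow rectangular matrices because deleting columns cannot increase $\kappa$, so a lower bound may be applied to any selection of columns of a TPM.

\subsection{Previous Work}

Fok, Wong and Ching \cite[Theorems 2.3 and 3.4]{FWC} showed that three entry removal algorithms return decompositions of length at most $M-m+1$. Their main lower bound \cite[Theorem 4.8]{FWC} is the following: if two columns have exactly $d'$ positive entries each, and no positive value occurs in both, then $\kappa(P)\ge4d'/3$.

When the entries and the weights are required to be multiples of a given $1/p$, the problem is known as \emph{minimum common integer partition} (MCIP) for $m$ multisets. Chen, Liu, Liu and Jiang \cite{CLLJ} approximated it within a factor of about $m-1/3$. Woodruff \cite{Woo} obtained about $0.614m$ from a lower bound based on how often values recur in different multisets. The best factor in terms of $m$ that we know of is due to Lin and Tong \cite{LT}: $0.6m$ for even $m$ and $0.6m+0.4$ for odd $m$. The same factors hold for $\kappa$. Indeed, the integer and real optima agree for two columns, so one can run their $6/5$-approximation on pairs of columns and superimpose the results.

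The number $\kappa(P)$ is also the least support size of a coupling of the columns. Wang \cite{Wang} recently gave approximation schemes for couplings of minimum R\'enyi entropy of every positive rational order. Support size corresponds to order zero, for which that paper proves NP-hardness of approximation within some constant.

\subsection{Our Contributions}

We prove three results.

The first is an explicit bound for all matrices (Theorem \ref{thm:knaplower}):
\[
\frac{2M-\Phi(P)}{m+1}\le\kappa(P)\le M-\Phi(P),
\]
where $\Phi(P)\ge0$ is the value of a fractional knapsack problem. The $4d'/3$ theorem is the case $m=2$, $\Phi(P)=0$. The two sides differ by a factor of at most $(m+1)/2$, which improves on \cite{LT} for $m=3$ and for every $m\ge5$.

The second is our main result (Theorem \ref{thm:main}). Fix an integer $T\ge2$ and $c,\varepsilon>0$. If $m$ is large and $m\ge cd^{T/2-1}$, we compute in polynomial time a number $L(P)$ and a decomposition of length $K$ with
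\[
L(P)\le\kappa(P)\le K\le\Bigl(\frac1T+\varepsilon\Bigr)m\,L(P).
\]
Every large TPM qualifies with $T=4$, so the constant $0.6$ drops to $1/4+\varepsilon$. For sparser TPMs it becomes arbitrarily small. If each column has $d$ positive entries and these entries satisfy no short integer relation, then $L(P)\ge(T-\varepsilon)d$. Both approximation guarantees also hold for MCIP.

The third result (Theorem \ref{thm:sharp}) shows that, for every $T$, the constant $1/T$ is optimal within a class of \emph{local} lower bounds. This class contains our bounds and the $4d'/3$ bound.

Several tools are borrowed. The partition viewpoint and the count of singleton cells follow \cite{FWC}, and a frequency-based lower bound of the shape of our first one goes back to \cite{Woo}. The charging argument is the usual one for greedy set cover \cite{Chv}. Lemma \ref{lem:tree} is a version of the balanced trees of Bukh and Conlon \cite{BC}. Collecting many copies of such a tree with the same leaves is how Janzer, Sudakov and Tomon \cite{JST} find small dense subgraphs. Lemma \ref{lem:graph} adapts the pairing of intersecting hyperedges, with large codegrees treated separately, that is used for constraint satisfaction problems in \cite{GKM}. The exponent $T/2$ is familiar from work on short linear dependencies among sparse vectors \cite{NV}. The main new steps are Proposition \ref{prop:cheap}, which finds dependencies at the required rate and in a non-negative form, and Theorem \ref{thm:assemble}, which realizes them in a single decomposition with small loss.

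\subsection{Organization}

Sections \ref{sec:knap} and \ref{sec:gbr} each present an algorithm and bound the length of its output. Section \ref{sec:lower} proves the corresponding lower bounds, and Section \ref{sec:sharp} proves their sharpness. Section \ref{sec:conc} lists what remains open.

\subsection{Some Notations and Terminologies}

We write $[K]=\{1,\dots,K\}$, and $\sqcup$ denotes disjoint union. From now on an \emph{entry} is a position $e$ at which $P$ is positive. Its \emph{value} is $P(e)$, and $\cE$ is the set of all $M$ entries. Running times refer to rational input written in binary.

Given a decomposition of length $K$, the \emph{cell} of an entry $e$ is $X_e=\{r\in[K]:A_r(e)=1\}$. Put $x(X)=\sum_{r\in X}x_r$. The cells of the entries in any one column partition $[K]$ (see \cite[Lemma 4.3]{FWC}). Hence
\begin{equation}\label{eq:cells}
P(e)=x(X_e),\qquad \sum_{e\in\cE}|X_e|=mK,\qquad K\ge d,
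\end{equation}
and distinct entries with intersecting cells lie in different columns.

Conversely, suppose that $[0,1)$ is cut into $K$ intervals, called \emph{pieces}. Suppose also that each column distributes the pieces among its entries so that every entry $e$ receives total length $P(e)$. Then each piece defines a BN matrix and a weight, so $\kappa(P)\le K$. We construct all our decompositions in this way.

If a finite union of intervals has length equal to the total value of $q\ge1$ entries of a column, then a sweep from left to right distributes it among them with at most $q-1$ new cuts. We call this \emph{filling}. Cuts made for one column only subdivide what the entries of other columns have received.

\section{The Knapsack Algorithm and its Upper Bound Theorem}\label{sec:knap}

For $a>0$ and an integer $r\ge1$, let $f(a,r)$ be the number of columns in which the value $a$ occurs at least $r$ times. An \emph{item} is a pair $(a,r)$ with $f(a,r)\ge1$. It has \emph{mass} $a$ and \emph{profit} $f(a,r)-1$. Define
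\[
\Phi(P)=\max\Bigl\{\sum_{(a,r)}\bigl(f(a,r)-1\bigr)\xi_{a,r}\ :\ 0\le\xi_{a,r}\le1,\ \sum_{(a,r)}a\,\xi_{a,r}\le1\Bigr\},
\]
where the sums run over all items. As for any fractional knapsack problem, the maximum is attained by taking items in non-increasing order of profit per unit mass, the last one possibly in part.

\begin{algorithm}[ht]
\caption{The Knapsack Algorithm}\label{alg:knap}
\begin{enumerate}
\item Sort the items by non-increasing profit per unit mass. Let $I$ be the longest initial segment of total mass at most $1$.
\item Starting from $0$, lay side by side an interval of length $a$ for each $(a,r)\in I$.
\item For each $(a,r)\in I$ and each column in which $a$ occurs at least $r$ times, give the interval of $(a,r)$ to the $r$-th occurrence.
\item In each column, serve the remaining entries by filling.
\end{enumerate}
\end{algorithm}

\begin{example}\label{ex:P2}
In units of $1/110$, the first two columns of the matrix $P_2$ of \cite{FWC} have the values $10,12,15,19,54$ and $15,19,22,24,30$. For these two columns $M=10$ and $\Phi=2$. Step 1 may select the masses $15,19,10,12,54$. Filling in $22,24,30$ in this order leaves six pieces, of lengths $15,19,10,12,24,30$.
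\end{example}

\begin{theorem}\label{thm:knapupper}
Algorithm \ref{alg:knap} outputs a decomposition of length at most $M-\Phi(P)$.
\end{theorem}

\begin{proof}
Let $\varphi$ be the total profit of $I$. Step 3 serves $\varphi+|I|$ entries. If $I$ has mass $1$, then $\varphi=\Phi(P)$, and there are at most $|I|+(M-\varphi-|I|)=M-\Phi(P)$ pieces.

Otherwise Step 2 creates $|I|+1$ pieces, and every column has an entry left for Step 4. That step therefore makes at most $M-\varphi-|I|-m$ cuts, so there are at most $M-\varphi-(m-1)$ pieces. Since every profit is at most $m-1$, we have $\Phi(P)\le\varphi+m-1$.
\end{proof}

\section{The Greedy Block Removal Algorithm and its Upper Bound Theorem}\label{sec:gbr}

\subsection{The Greedy Block Removal Algorithm}

Algorithm \ref{alg:knap} uses only equalities between values. We now use more general additive coincidences. A \emph{block} consists of a non-empty set $E\subseteq\cE$, a list of non-negative numbers $y_1,\dots,y_w$ called \emph{parts}, and sets $Y_e\subseteq[w]$ for $e\in E$, such that
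\begin{itemize}
\item[(B1)] $P(e)=\sum_{i\in Y_e}y_i$ for every $e\in E$;
\item[(B2)] $Y_e\cap Y_{e'}=\varnothing$ whenever $e\ne e'$ lie in the same column.
\end{itemize}
We say that $e$, and also its column, \emph{uses} the parts indexed by $Y_e$. The block has \emph{size} $|E|$, \emph{cost} $w$ and \emph{price} $w/|E|$. It is a \emph{$b$-block} if $w\le|E|\le b$. A single entry always forms a $b$-block of price $1$.

\begin{example}
Suppose that nine entries in different columns have, in units of $1/100$, the values $11,12,14,21,22,24,41,42,44$. No two are equal, but they form a block of price $2/3$ with the parts $1,2,4,10,20,40$.
\end{example}

\begin{algorithm}[ht]
\caption{The Greedy Block Removal Algorithm (GBR), with an integer parameter $b\ge1$}
\begin{enumerate}
\item Among the $b$-blocks consisting of entries not yet removed, choose one of least price. Break ties by a fixed order on the sets of positions.
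\item Record this block and remove its entries. If entries remain, return to Step 1.
\item Output the recorded blocks and their total cost $W_b(P)$.
\end{enumerate}
\end{algorithm}

For fixed $b$, GBR runs in polynomial time. There are $O(M^b)$ choices of $E$, $w$ and $(Y_e)$, and for each of them (B1) is a linear feasibility problem of bounded dimension.

\subsection{An Upper Bound Theorem for GBR}

The parts found by GBR may have total length far greater than $1$, so they cannot simply be laid side by side. We get around this by reducing them modulo a small common length.

\begin{theorem}\label{thm:assemble}
Let $1/\delta$ be a positive integer. From the output of GBR one can construct, in polynomial time for fixed $b$ and $\delta$, a decomposition of $P$ of length at most
\[
W_b(P)+\delta M+b^2d/\delta.
\]
\end{theorem}

\begin{proof}
Cut $[0,1)$ into $Q=b^2d/\delta$ equal intervals, called \emph{slots}. Regard all $W_b(P)$ parts as different objects, even if some have the same value. A column uses at most $bd$ parts, and a part is used by at most $b$ columns. So each part shares a column with at most $b(bd-1)<Q$ other parts. We can therefore greedily assign a slot to each part so that parts used by a common column get different slots.

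Write each part as $q/Q+r$, where $q\ge0$ is an integer and $0\le r<1/Q$. Cut its slot at distance $r$ from the left end, and call this initial segment the \emph{stub} of the part. This makes at most $W_b(P)$ cuts.

Now fix a column $j$ and set aside its $\lceil\delta d_j\rceil$ largest entries. Their total value is at least $\delta$. Give every other entry $e$ of the column the stubs of the parts that it uses. By (B2) and the choice of slots, all these stubs lie in different slots. What $e$ still lacks is the length of a whole number of slots, and this number is at most $QP(e)$. Altogether at most $(1-\delta)Q\le Q-bd$ whole slots are required. At least $Q-bd$ slots are untouched in this column, so the demand can be met.

Finally, serve the entries set aside by filling. This takes at most $\lceil\delta d_j\rceil-1\le\delta d_j$ cuts. After all columns are treated, there are at most $Q+W_b(P)+\delta M$ pieces.
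\end{proof}

\section{Theoretical Results on the Lower Bound Problem}\label{sec:lower}

\subsection{The Knapsack Lower Bound}

\begin{theorem}\label{thm:knaplower}
For a stochastic matrix $P$, put $L_0(P)=(2M-\Phi(P))/(m+1)$. Then
\[
L_0(P)\le\kappa(P)\le M-\Phi(P)\le\frac{m+1}{2}\,L_0(P).
\]
\end{theorem}

\begin{proof}
The second inequality is Theorem \ref{thm:knapupper}, and the third holds because $\Phi(P)\ge0$. For the first, take a decomposition of length $K$. Let $I$ be the set of items $(a,r)$ such that $a$ occurs at least $r$ times among the weights. Then $|I|\le K$. Moreover $I$ has mass at most $1$, so its profit is at most $\Phi(P)$.

If $a$ occurs $u$ times in a column and $v$ times among the weights, then at most $\min(u,v)$ of these $u$ entries have a singleton cell. Hence the number of entries with a singleton cell is at most $\sum_{(a,r)\in I}f(a,r)\le\Phi(P)+K$. All other cells have at least two elements, so \eqref{eq:cells} gives $mK\ge2M-\Phi(P)-K$.
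\end{proof}

If $m$ columns have $d$ entries each and no value occurs in two of them, then $\Phi=0$ and $\kappa\ge2md/(m+1)$. For $m=2$ this is \cite[Theorem 4.8]{FWC}. That theorem does not apply to Example \ref{ex:P2}, where $L_0=6$ is the exact optimum.

\subsection{Blocks of Small Price}

In this subsection a decomposition of $P$ of length $K$ is fixed. We show that every large set of entries with cells of size $t<T$ contains a bounded block of price about $t/T$ or less. We use two classical results.
\begin{itemize}
\item (K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.) Given $\eta>0$ and $s$, if $n_1$ and $n_2$ are large enough, then every simple bipartite graph with sides of sizes $n_1,n_2$ and at least $\eta n_1n_2$ edges contains a complete bipartite graph with $s$ vertices on each side.
\item (The sunflower lemma \cite{ER}.) Given $q$ and $s$, every sufficiently large family of distinct $q$-element sets contains $s$ sets such that any element lying in two of them lies in all of them.
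\end{itemize}

\begin{lemma}\label{lem:tree}
Let $0<\rho<1$ and $\alpha>1-\rho$. There are a tree $F$ with $h$ edges and a set $R$ of fewer than $\alpha h$ vertices such that every $S\subseteq V(F)\setminus R$ meets at least $|S|/\rho$ edges.
\end{lemma}

\begin{proof}
Put $\lambda=1/\rho-1$. Take a path $v_0v_1\cdots v_{a+1}$ and attach $\lfloor i\lambda\rfloor-\lfloor(i-1)\lambda\rfloor$ new leaves to $v_i$ for $1\le i\le a$. Let $R$ consist of $v_0$, $v_{a+1}$ and the new leaves. Then
\[
\frac{|R|}{h}=\frac{2+\lfloor a\lambda\rfloor}{a+1+\lfloor a\lambda\rfloor}\longrightarrow1-\rho\qquad(a\to\infty),
\]
so $|R|<\alpha h$ for large $a$. A run of $q$ consecutive vertices among $v_1,\dots,v_a$ meets $q+1$ edges of the path and more than $q\lambda-1$ other edges, hence more than $q/\rho$ edges. Different maximal runs of $S$ meet disjoint sets of edges.
\end{proof}

\begin{lemma}\label{lem:graph}
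Let $t,T$ be integers with $T/2<t<T$, and let $c>0$. Put $\ell=\lfloor T/2\rfloor$, $k=T-t$ and $c_1=\min(c/12,c^2/36)$. Suppose that $K$ is large in terms of $T$ and $c$, and that $\cH$ is a set of at least $cK^{T/2}$ entries with cells of size $t$. Then there are splittings $X_e=Z_e\sqcup B_e\sqcup C_e$ with $Z_e\ne\varnothing$ for $e\in\cH$, and a non-empty bipartite multigraph $\Gamma$, with the following properties.
\begin{enumerate}
\item[(i)] Each side of $\Gamma$ consists of at most $K^\ell$ ordered pairs of subsets of $[K]$. The edge set is a set of ordered pairs $(e,e')$ of distinct entries of $\cH$ with $Z_e=Z_{e'}$. The edge $(e,e')$ joins $(B_e,C_{e'})$ on the left to $(B_{e'},C_e)$ on the right.
\item[(ii)] Every vertex has degree at least $c_1K^k$.
\item[(iii)] A given entry occurs in at most $4K^{k-1/2}$ of the edges at a given vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
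The hypotheses imply $T\ge3$, $k\ge1$ and $1\le t-\ell<T/2$. Start with any splittings in which $|Z_e|=t-\ell$, $|B_e|=1$ and $|C_e|=\ell-1$. The last two sizes are both at most $\min(\ell,(T-1)/2)$.

Put $\Delta=\lceil K^{k-1/2}\rceil\ge2$. As long as possible, remove from $\cH$ a group of exactly $\Delta$ entries that have the same pair $(Z_e,C_e)$ (first kind) or the same pair $(Z_e,B_e)$ (second kind). Let $\cH_0$ be the set that remains. One of the following cases occurs.

\emph{Case 1: the groups of one kind contain at least $|\cH|/3$ entries.} After exchanging the names $B_e$ and $C_e$ for all $e$ if necessary, these are the groups of the first kind. Replace each splitting by $(Z_e\cup C_e,B_e,\varnothing)$. As edges take all ordered pairs of distinct entries in a common group of the first kind. Each side needs at most $n_0=K^{|B_e|}\le\min(K^\ell,K^{(T-1)/2})$ vertices. The number of edges is at least
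\[
\frac{|\cH|}{3}(\Delta-1)\ge\frac c6K^{T/2+k-1/2}\ge\frac c6K^kn_0.
\]
Each entry occurs in fewer than $2\Delta$ edges in total.

\emph{Case 2: $|\cH_0|\ge|\cH|/3$.} As edges take all ordered pairs $(e,e')$ of distinct entries of $\cH_0$ with $Z_e=Z_{e'}$. Each side needs at most $n_0=K^\ell$ vertices. Since $t-\ell<T/2$ and $K$ is large, the Cauchy--Schwarz inequality shows that the number of edges is at least
\[
\frac{|\cH_0|^2}{K^{t-\ell}}-|\cH_0|\ge\frac{|\cH_0|^2}{2K^{t-\ell}}\ge\frac{c^2}{18}K^kn_0.
\]
Consider the edges $(e,e')$ at a left vertex $(B,C)$. If $e$ is given, then $(Z_{e'},C_{e'})=(Z_e,C)$ is prescribed. If $e'$ is given, then $(Z_e,B_e)=(Z_{e'},B)$ is prescribed. As no group can be removed from $\cH_0$, each entry occurs in fewer than $2\Delta$ of these edges. The argument for right vertices is symmetric.

In both cases (i) and (iii) hold, and there are at least $2c_1K^kn_0$ edges on at most $2n_0$ vertices. Repeatedly deleting vertices of degree less than $c_1K^k$ cannot remove all the edges, and it leaves a multigraph that also satisfies (ii).
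\end{proof}

\begin{proposition}\label{prop:cheap}
Let $1\le t<T$ be integers, $c>0$ and $0<\delta\le1/T$. The following holds whenever $b$ is large enough in terms of $T$, $c$ and $\delta$. If $\cH$ is a set of at least $\max(bK,cK^{T/2})$ entries with cells of size $t$, then some subset of $\cH$ forms a $b$-block of price at most $t/T+\delta$.
\end{proposition}

\begin{proof}
Since $t/T+\delta\le1$, it suffices to find a block of at most this price whose size is bounded in terms of $T$ and $\delta$. To verify (B2), it suffices to check that the cells of the entries using any one part have a common element.

If $T$ entries of $\cH$ have the same cell, they form a block with one part and price $1/T$. So assume that there are more than $|\cH|/T$ different cells. Then $bK\le|\cH|<TK^t$. By taking $b$ large we may therefore assume that $t\ge2$ and that $K$ is as large as we wish in terms of $T$, $c$ and $\delta$.

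Suppose first that $t\le T/2$. List each cell in increasing order, and view it as an edge between its first element, in $[K]$, and the tuple of its other elements, in $[K]^{t-1}$. This simple bipartite graph has at least $(c/T)K^t$ edges, so it contains a complete bipartite graph with $T$ vertices on each side. Take one entry for each of the $T^2$ edges, and the total weight of each of the $2T$ vertices as a part. The price is $2/T\le t/T$.

From now on let $t>T/2$, and use the notation of Lemma \ref{lem:graph}. Put $\alpha=k/\ell$ and $\rho=1-\alpha+\delta$. Since $2/T\le\alpha\le1$, we have $0<\rho<1$. Take $F$, $h$ and $R$ from Lemma \ref{lem:tree}, and put $s=\lceil(6h+4)/\delta\rceil$.

\emph{Step 1: many copies of $F$ agree on $R$.} Fix a vertex of $F$ and an image for it in $\Gamma$. A \emph{copy} is an extension of this choice to a map of the vertices and edges of $F$ into $\Gamma$ which preserves incidence, and in which the $h$ image edges contain $2h$ distinct entries. It need not be injective on vertices. Build a copy one edge at a time. By (ii) and (iii), each step offers at least $c_1K^k-8hK^{k-1/2}\ge c_1K^k/2$ choices. So there are at least $(c_1K^k/2)^h$ copies. They have at most $(2K^\ell)^{|R|}$ different restrictions to $R$. Since $\ell|R|<kh$, the largest number of copies that agree on $R$ tends to infinity with $K$.

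In a copy, let $(B_v,C_v)$ be the image of $v\in V(F)$. A \emph{place} is an ordered pair $(u,v)$ of adjacent vertices of $F$. If $u$ is mapped to the left side and the edge $uv$ is mapped to $(e,e')$, put $e_{uv}=e$, $e_{vu}=e'$ and $Z_{uv}=Z_{vu}=Z_e$. By (i), for every place $(u,v)$ the splitting of the cell of $e_{uv}$ is
\begin{equation}\label{eq:split}
X_{e_{uv}}=Z_{uv}\sqcup B_u\sqcup C_v.
\end{equation}
Each vertex of $F$ is mapped to the same side in all copies, so a copy is determined by the entries in its places.

\emph{Step 2: a sunflower of copies.} Encode a copy by the $4h$-element set consisting of all entries $e_{uv}$ and all triples $(u,v,e_{uv})$. Apply the sunflower lemma to the copies that agree on $R$, and keep the resulting $s$ copies. Call a place, or one of the sets $B_v,C_v,Z_{uv}$, \emph{constant} if its content is the same in all $s$ copies.

An entry that occurs in two of the copies occurs in all of them. Since $s>2h$, it then occupies the same place in two copies, and hence in all. It follows that the entries in the non-constant places of the $s$ copies are pairwise distinct. Let $E$ be the set of these entries, and let $h_i$ be the number of edges of $F$ with exactly $i$ non-constant places. As the copies are distinct,
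\[
s\le|E|=s(h_1+2h_2)\le2hs.
\]

Let $S$ be the set of vertices $v$ for which at least one of $B_v,C_v$ is non-constant, and let $S'\subseteq S$ be the set for which both are. If the place $(u,v)$ is constant, then so are $Z_{uv}$, $B_u$ and $C_v$, by \eqref{eq:split}. Thus an edge with a constant place does not meet $S'$, and an edge with two constant places does not meet $S$. Since $S\cap R=\varnothing$, Lemma \ref{lem:tree} gives
\begin{equation}\label{eq:S}
|S|\le\rho(h_1+h_2).
\end{equation}

\emph{Step 3: the parts.} In each copy put $\mu_v=\min(x(B_v),x(C_v))$ for $v\in S'$, and $\mu_v=0$ for $v\notin S'$. Define the non-negative numbers
\[
\beta_v=x(B_v)-\mu_v,\qquad\gamma_v=x(C_v)-\mu_v,\qquad\zeta_{uv}=\zeta_{vu}=x(Z_{uv})+\mu_u+\mu_v.
\]
By \eqref{eq:split},
\[
P(e_{uv})=\zeta_{uv}+\beta_u+\gamma_v.
\]
We use these numbers as parts and discard those equal to zero. The $s$ copies share a single part $\beta_v$ if $B_v$ is constant, a single part $\gamma_v$ if $C_v$ is constant, and a single part $\zeta_{uv}$ if the edge $uv$ has a constant place. In each of these situations the underlying set is constant and the terms $\mu$ involved are zero, so the number is indeed the same in all copies. Every other part is private to its copy. This gives (B1).

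The cells of the entries using a part $\beta_v$, $\gamma_v$ or $\zeta_{uv}$ all contain the corresponding set $B_v$, $C_v$ or $Z_{uv}$. This set is non-empty, in the first two cases because the part is positive. Hence (B2) holds.

There are at most $2(h+1)+h=3h+2$ shared parts. In a given copy, only vertices of $S$ have private parts. Each has at most one, since for $v\in S'$ one of $\beta_v,\gamma_v$ is zero. Exactly $h_2$ edges have a private part. By \eqref{eq:S} and $\rho<1$, the number of private parts in a copy is at most
\[
|S|+h_2\le\rho h_1+(1+\rho)h_2\le\frac{1+\rho}{2}(h_1+2h_2).
\]
Using $2\ell\le T$, we conclude that the price is at most
\[
\frac{1+\rho}{2}+\frac{3h+2}{s}\le1-\frac{k}{2\ell}+\delta\le1-\frac kT+\delta=\frac tT+\delta.\qedhere
\]
\end{proof}

\subsection{The Main Theorem}

Call a set $\cE'\subseteq\cE$ \emph{$g$-independent} if there is no relation $\sum_{e\in\cE'}\lambda_eP(e)=0$ with integers $\lambda_e$ satisfying $0<\sum_e|\lambda_e|\le g$.

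\begin{theorem}\label{thm:main}
Fix an integer $T\ge2$ and real numbers $c,\varepsilon>0$. There are constants $m_0$ and $g$ and a deterministic polynomial-time algorithm with the following properties. Given a stochastic matrix $P$ with $m\ge\max(m_0,cd^{T/2-1})$, the algorithm outputs a number $L(P)$ and a decomposition of $P$ of length $K$ such that
\begin{equation}\label{eq:main}
L(P)\le\kappa(P)\le K\le\Bigl(\frac1T+\varepsilon\Bigr)m\,L(P).
\end{equation}
Moreover, $L(P)\ge(T-\varepsilon)|\cE'|/m$ for every $g$-independent set $\cE'$ of entries.
\end{theorem}

\begin{proof}
Choose $\delta\le\min(1/T,\varepsilon/T^3)$ such that $1/\delta$ is a positive integer. Put $c'=\delta cT^{1-T/2}$, and choose $b$ so that Proposition \ref{prop:cheap} holds with $c'$ in place of $c$ for all $t<T$. Define
\[
m_0=\frac{b^2}{\delta^2},\qquad\theta=\frac1T+T\delta,\qquad L(P)=\max\Bigl(d,\ \frac{W_b(P)}{\theta m}\Bigr).
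\]

Write $\kappa=\kappa(P)$. Since $d\le\kappa$, the first inequality in \eqref{eq:main} will follow from
\begin{equation}\label{eq:W}
W_b(P)\le\theta m\kappa.
\end{equation}
If $\kappa\ge Td$, then $W_b(P)\le M\le md\le m\kappa/T$, as required. So let $\kappa<Td$, and fix a decomposition of length $\kappa$. We have $m\ge c(\kappa/T)^{T/2-1}$ and $m\ge b/\delta$, so
\[
\delta m\kappa\ge\max(b\kappa,\,c'\kappa^{T/2}).
\]
Charge each entry the price of the block with which GBR removes it. The charges are at most $1$ and sum to $W_b(P)$. An entry with $|X_e|\ge T$ is charged at most $|X_e|/T$. Now let $t<T$. As long as at least $\delta m\kappa$ entries with cells of size $t$ remain, Proposition \ref{prop:cheap} shows that the block chosen by GBR has price at most $t/T+\delta$. Hence all but at most $\delta m\kappa$ of the entries with cells of size $t$ are charged at most $t/T+\delta$. By \eqref{eq:cells} and $M\le m\kappa$,
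\[
W_b(P)\le\frac1T\sum_{e\in\cE}|X_e|+\delta M+(T-1)\delta m\kappa\le\theta m\kappa.
\]
This proves \eqref{eq:W}.

Next, $M\le md\le mL(P)$ and $b^2/\delta\le\delta m$. So the decomposition from Theorem \ref{thm:assemble} has length
\[
K\le W_b(P)+\delta M+b^2d/\delta\le(\theta+2\delta)\,m\,L(P).
\]
Since $(T+2)\delta\le\varepsilon$, this completes the proof of \eqref{eq:main}.

Finally, there are only finitely many $0/1$ matrices with at most $b$ rows and at most $b$ columns. Choose $g$ so that each of them with linearly dependent rows has a non-zero integer row dependency with absolute coefficient sum at most $g$. Let $\cE'$ be $g$-independent. In any $b$-block, (B1) forces the indicator vectors of the sets $Y_e$ with $e\in E\cap\cE'$ to be linearly independent, so $w\ge|E\cap\cE'|$. Summing over the blocks gives $W_b(P)\ge|\cE'|$. The last assertion follows because $1/\theta\ge T-T^3\delta\ge T-\varepsilon$.
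\end{proof}

\begin{corollary}\label{cor:tpm}
Fix $\varepsilon>0$ and let $n$ be large. For every $2^n\times2^n$ TPM $P$, one can compute in time polynomial in the size of $P$ a lower bound $L(P)\le\kappa(P)$ and a decomposition of length at most $(1/4+\varepsilon)2^nL(P)$. For a fixed integer $T>4$ and TPMs with $d=O(2^{2n/(T-2)})$, the constant $1/4$ can be replaced by $1/T$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $m=2^n$. For $T=4$ and $c=1$, the condition $m\ge cd^{T/2-1}$ reads $d\le2^n$ and always holds.
\end{proof}

\begin{remark}
Both approximation guarantees hold for MCIP, where the values and weights are multiples of $1/p$ and $\kappa$ is replaced by the corresponding optimum. Algorithm \ref{alg:knap} already cuts only at multiples of $1/p$. In GBR, admit only blocks whose parts are multiples of $1/p$. They can be found by integer programming in fixed dimension, which takes polynomial time \cite{Len}. The parts in Proposition \ref{prop:cheap} are integer combinations of the weights, so \eqref{eq:W} remains valid.

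In Theorem \ref{thm:assemble}, output $p$ equal pieces if $p<Q$. Otherwise use slots of length $\eta=\lfloor p/Q\rfloor/p$. There are $\lfloor1/\eta\rfloor\in[Q,2Q]$ slots and at most one leftover interval. A column requires at most $(1-\delta)/\eta\le1/\eta-bd$ whole slots, hence at most $\lfloor1/\eta\rfloor-bd$, and the proof goes through. The term $Q$ becomes $2Q+1$, which is absorbed by tripling $m_0$.
\end{remark}

\section{Sharpness of the Constants}\label{sec:sharp}

Call two stochastic matrices of the same size \emph{$g$-equivalent} if every linear form $\sum_{i,j}\lambda_{ij}P(i,j)$ with integer coefficients and $\sum|\lambda_{ij}|\le g$ has the same sign (negative, zero or positive) on both. A \emph{$g$-local lower bound} is a positive function $L\le\kappa$ whose restriction to each $g$-equivalence class is continuous. No restriction is placed on the time needed to compute it.

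\begin{proposition}
The bound of \cite[Theorem 4.8]{FWC} and the bound $L_0$ are $2$-local. The bound $L$ of Theorem \ref{thm:main} is $g$-local for some $g$ depending only on $T$, $c$ and $\varepsilon$. Here a bound is taken to be $1$ where its hypothesis fails.
\end{proposition}

\begin{proof}
On a $2$-equivalence class, the zero pattern and the equalities between values are fixed. So the first bound is constant there, as are the profits of the items. If every mass grows by a factor of at most $1+\eta$, then dividing a feasible vector $\xi$ by $1+\eta$ keeps it feasible. Hence $\Phi$ and $L_0$ are continuous on the class.

For given $E$, $w$ and $(Y_e)$, a block exists if and only if (B2) holds and $(P(e))_{e\in E}$ lies in a certain cone generated by $0/1$ vectors. There are finitely many such cones in dimension at most $b$, and each is defined by finitely many homogeneous integer linear inequalities. For large $g$, the sets removed by GBR and their costs are therefore constant on each $g$-equivalence class. So is $d$, and hence so is $L$.
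\end{proof}

The proof of the next theorem combines the standard random construction of sparse vectors with few short dependencies (compare \cite{NV}) with a dimension count.

\begin{theorem}\label{thm:sharp}
Fix integers $T\ge2$ and $g\ge1$ and a real number $c>0$. There is a constant $\omega$ such that the following hold whenever $d\ge2g$ and $m\le cd^{T/2-1}$.
\begin{enumerate}
\item[(a)] Some positive $d\times m$ stochastic matrix $P$ has $\kappa(P)\le Td$ and a $g$-independent set of at least $md-\omega$ entries.
\item[(b)] Every $g$-local lower bound $L$ satisfies
\[
\sup_{P'}\frac{\kappa(P')}{L(P')}\ge\frac{m(d-1)-\omega}{Td}=\bigl(1-O(1/d)\bigr)\frac mT,
\]
where $P'$ ranges over the positive rational $d\times m$ stochastic matrices.
\end{enumerate}
The same holds if a fixed number of zero rows is appended to all these matrices.
\end{theorem}

\begin{proof}
Choose independent uniform permutations $\pi_{j,\tau}$ of $[d]$ for $j\in[m]$ and $\tau\in[T]$. For a position $e=(i,j)$ put
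\[
X_e=\{(\tau,\pi_{j,\tau}(i)):\tau\in[T]\}.
\]
In each column these sets partition $[T]\times[d]$. Call a set of $q$ positions, $1\le q\le g$, \emph{closed} if no element of $[T]\times[d]$ lies in $X_e$ for exactly one of its positions $e$.

For a closed set and any fixed $\tau$, the $q$ labels $\pi_{j,\tau}(i)$ take at most $q/2$ different values. There are at most $q^qd^{q/2}$ such sequences of labels, and each has probability at most $(d-g)^{-q}\le(2/d)^q$. So the expected number of closed sets of size $q$ is at most
\[
(md)^q\bigl((2q)^qd^{-q/2}\bigr)^T\le c^q(2q)^{qT}.
\]
Put $\omega=\sum_{q=1}^gq\,c^q(2q)^{qT}$, and fix permutations for which the union $U$ of all closed sets has at most $\omega$ positions.

Give the elements of $[T]\times[d]$ weights proportional to distinct powers of $g+1$ and summing to $1$. Define $P(e)=x(X_e)$. Then $P$ is positive, rational and stochastic, and $\kappa(P)\le Td$. Suppose that $\sum_e\lambda_eP(e)=0$ for integers $\lambda_e$ with $0<\sum_e|\lambda_e|\le g$. When this relation is expanded, each weight receives an integer coefficient of absolute value at most $g$. By the choice of the weights, all these coefficients vanish. The support of $\lambda$ is therefore closed, and so it lies in $U$. This proves (a).

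Let $\mathcal A$ be the affine space of $d\times m$ matrices which have column sums $1$ and agree with $P$ on $U$. It is defined over the rationals and has dimension $D\ge m(d-1)-\omega$. Among the finitely many forms that define $g$-equivalence, those vanishing at $P$ are supported on $U$, so they vanish on all of $\mathcal A$. The others keep their signs near $P$. Hence every $P'\in\mathcal A$ close enough to $P$ is positive and $g$-equivalent to $P$.

The matrices with $\kappa\le D$ form a finite union of polytopes of dimension less than $D$, namely the convex hulls of at most $D$ BN matrices. This union meets $\mathcal A$ in a closed, nowhere dense set. So there are rational matrices $P'\in\mathcal A$ tending to $P$ with $\kappa(P')>D$. Along this sequence $L(P')\to L(P)\le\kappa(P)\le Td$, which proves (b). Appending zero rows affects none of the arguments.
\end{proof}

For $T\ge3$, Theorems \ref{thm:main} and \ref{thm:sharp} both apply when $m=\Theta(d^{T/2-1})$ and $d\to\infty$. So the constant $T$ in the last assertion of Theorem \ref{thm:main} is best possible, and the constant $1/T$ in \eqref{eq:main} is best possible for local lower bounds. Taking $T=4$ and $m=d=2^n$ shows this for the constant $1/4$ in Corollary \ref{cor:tpm}. Taking $T=2$, with $m$ fixed and $d\to\infty$, shows that no local lower bound has a factor below $m/2$ on all matrices with $m$ columns. The factor in Theorem \ref{thm:knaplower} exceeds this by only $1/2$.

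\section{Conclusion}\label{sec:conc}

We have extended the $4d/3$ bound of \cite{FWC} to arbitrary stochastic matrices, lowered the approximation factor for $n$-node PBNs from $0.6\cdot2^n$ to $(1/4+\varepsilon)2^n$, and found the best constant available to local lower bounds at each density $m=\Theta(d^{T/2-1})$.

Three questions remain. Theorem \ref{thm:sharp} limits a class of lower bounds and is not a computational hardness result; we do not know whether a polynomial-time algorithm can achieve a factor $o(m)$ on all inputs. The constant $m_0$ and the exponent in the running time of GBR are large, so only Algorithm \ref{alg:knap} is practical as it stands, and a fast version of GBR would be useful. Lastly, we have not improved the factors of \cite{LT} for $m=2$ and $m=4$.

\end{document}
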